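\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\BQED}{\hfill\hbox{\rule{8pt}{8pt}}\medskip}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\Alg}{\textsf{Alg}}
\newcommand{\Opt}{\textsf{Opt}}
\newcommand{\Adv}{\textsf{Adv}}
\newcommand{\Gr}{\textsf{Greedy}}
\newcommand{\Cp}{\textsf{Cap}}
\newcommand{\Thr}{\textsf{Thr}}
\begin{document}
\begin{center}
{\Large\bf Lower Bounds for Monotone and Memoryless}\\[2pt]
{\Large\bf Buffer Management with Class Segregation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\medskip

\noindent{\bf Abstract:}
We study a switch with $m$ queues, where the $i$th queue stores packets of
value $v_i$ and $0<v_1<\cdots<v_m$. Itoh and Yoshimoto (arXiv:1109.6060)
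bounded the competitive ratio of \Gr{} by a function of the values that is
less than 2, and asked for better algorithms and better lower bounds. We show
how far one can go within two classes that contain \Gr. In both, an algorithm
accepts and transmits whenever it can.

A \emph{monotone} algorithm never serves a queue when a more valuable queue is
at least as long. For queues of a common capacity $B\ge\ln m$ and bounded
$v_m/v_1$, the best ratio of a monotone algorithm is $2-\Theta(1/\log m)$,
while that of \Gr{} is $2-\Theta(1/m)$. For $B\le\ln m$ and
$v_m/v_1\le1+1/(2B)$, the best ratio is $2-\Theta(m^{-1/B}/B)$.
A \emph{memoryless} algorithm is deterministic and sees only the current queue
lengths. If $\max_i v_i/v_{i+1}\le\sqrt2-1$, then \Gr{} is an optimal
memoryless algorithm for every choice of capacities, and the constant
$\sqrt2-1$ cannot be increased.

\section{Introduction}

A switch that supports Quality of Service commonly keeps one queue for each
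class of traffic and attaches a value to each class. The queues share an output
link, so a burst of arrivals can overflow them, and the order of service
decides which packets are lost. This order is chosen online. Its quality is
measured by the \emph{competitive ratio}, the worst-case ratio of the value
delivered by an optimal offline schedule to the value delivered by the switch.

The simplest rule, \Gr, serves the most valuable nonempty queue. Its ratio is
close to 2 when many classes have similar values. The obvious remedy is to take
the queue lengths into account, and to favor queues that are both long and
valuable. In this paper, we determine how much can be gained in this way.

\subsection{Multi-Queue Buffer Management}

For integers $a\le b$, write $[a,b]=\{a,\ldots,b\}$. There are $m\ge2$ values
$0<v_1<\cdots<v_m$ and $m$ initially empty queues. The queue $Q_i$ holds at
most $B_i\ge1$ packets, all of value $v_i$. An input $\sigma$ is a sequence of
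\emph{arrive events} and \emph{send events}. At an arrive event, one packet is
offered to its queue and is accepted or rejected. A send event ends each time
slot, and allows one packet to be transmitted. Any number of packets may arrive
in a slot, and $\sigma$ ends with enough send events to empty all queues.

The \emph{benefit} $\Alg(\sigma)$ is the total value that \Alg{} transmits. We
call \Alg{} \emph{$\gamma$-competitive} if $\Opt(\sigma)\le\gamma\Alg(\sigma)$
for all $\sigma$, where \Opt{} is an optimal offline
algorithm.\footnote{Our sequences can be repeated, so the lower bounds also hold
if an additive constant is allowed.} As in \cite{ABS,IY1}, every online
algorithm in this paper is \emph{diligent}: it rejects a packet only at a full
queue, and it idles only when all queues are empty. Let $q_i$ be the current
length of $Q_i$. We consider three properties.
\begin{itemize}
\item \Alg{} is \emph{monotone} if it never serves $Q_i$ when $q_j\ge q_i$ for
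some $j>i$.
\item \Alg{} \emph{breaks ties by value} if it never serves $Q_i$ when
$q_j=q_i$ for some $j>i$.
\item \Alg{} is \emph{memoryless} if the queue it serves is a deterministic
function of $(q_1,\ldots,q_m)$. The function may depend on the values and the
capacities.
\end{itemize}
We use the first two properties only when all capacities are equal. They put no
limit on memory. A monotone algorithm may also be randomized, provided that
every run obeys the rule. Examples of monotone algorithms are \Gr, longest
queue first with ties broken by value, the MaxWeight rule that maximizes
$v_iq_i$, and any scheme that switches among these. The algorithm \Gr{} has all
three properties.

\subsection{Main Results}

Itoh and Yoshimoto \cite{IY1} proved that \Gr{} is $(1+c_m^*)$-competitive,
for an explicit $c_m^*<1$ that depends on the values. They left open whether
another algorithm does better, and whether the known lower bound can be raised.
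We address both questions for the classes above. Let
\[
\alpha=\frac{v_m}{v_1},\qquad r=\max_{i\in[1,m-1]}\frac{v_i}{v_{i+1}},\qquad
L(n,B)=\min_{K\in[1,B]}Kn^{1/K}.
\]
For $n\ge2$, we have $L(n,B)=Bn^{1/B}$ if $B\le\ln n$, and
$L(n,B)=\Theta(\log n)$ if $B\ge\ln n$. In (1)--(3) below, all queues have
capacity $B$.
\begin{itemize}
\item[(1)] If $N$ of the values lie within a factor $\beta$ of each other, then
every monotone algorithm has ratio at least $2-18\beta/L(N,B)$
(Theorem~\ref{thm-mono}). This is $2-O(\beta/\log N)$ however large $B$ is.
\item[(2)] Under the same assumption and for fixed $B$, every deterministic
algorithm that breaks ties by value has ratio at least $2-O(\beta N^{-1/B})$
(Theorem~\ref{thm-ties}).
\item[(3)] A monotone memoryless algorithm \Cp{} has ratio at most
$2-1/(48\alpha^2L(m,H))$, where $H=\lceil B/(2\alpha-1)\rceil$
(Theorem~\ref{thm-cap}). Thus (1) gives the right order of the distance from 2
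when $\alpha\le1+1/(2B)$, and also when $\alpha$ is bounded and $B\ge\ln m$.
\item[(4)] If $r\le\sqrt2-1$, then for all capacities $B_1,\ldots,B_m$, no
memoryless algorithm has a smaller ratio than \Gr. For every larger $r$, this
fails for some switch with two queues (Theorem~\ref{thm-memless}).
\end{itemize}
For example, let $v_i=1+i/m$ and $B\ge\ln m$. The distance from 2 is
$\Theta(1/m)$ for \Gr. The algorithm \Cp{} raises it to $\Theta(1/\log m)$, and
no monotone algorithm improves on this order.

\subsection{Related Works}

The model is due to Al-Bawani and Souza \cite{ABS}. They showed that \Gr{} is
$(1+r)$-competitive for equal capacities. They also gave the deterministic
lower bound $2-v_m/\sum_iv_i$, whose proof uses queues of capacity one. Itoh
and Yoshimoto \cite{IY2} extended the bound $1+r\le1+c_m^*$ to arbitrary
capacities, and showed that \Gr{} approaches it for suitable capacities. For
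equal capacities, Kawahara, Kobayashi, and Maeda \cite{KKM} showed that the
ratio of \Gr{} is exactly $2-\min_{i\ge2}v_i/(v_1+\cdots+v_i)$. They also gave
a deterministic lower bound that depends on $\alpha$ and is at most $16/13$.

In the \emph{unit-valued} model, all values are 1 and all capacities are $B$.
There every diligent algorithm is 2-competitive \cite{AR}, and no algorithm
beats $e/(e-1)$ as $m\to\infty$ \cite{B}. Deterministic algorithms achieve
$13/7$ for $B=2$ and about $1.889$ for large $B$ \cite{AS}, and they approach
$e/(e-1)$ for $B\gg\log m$ \cite{AL}. These upper bounds carry over to our
model with a factor $\alpha$. So for $\alpha$ close to 1 and large $m$, results
(1) and (2) separate the restricted classes from general algorithms.

The closest earlier result is by Albers and Schmidt \cite{AS}. They showed that
in the unit-valued model, every longest queue first (LQF) algorithm has ratio
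at least $2-1/B$ in the limit $m\gg B$. Our sequences in Section~\ref{sec-lower}
build on their idea of a recursive staircase of queue lengths. What is new is a
choice of block sizes that gives the right dependence on $m$ and $B$, and a
counting argument that does not need to know which queue the algorithm serves.
The best earlier upper bound for LQF with general $m$ and $B$ that we know of
is $2-1/m$ \cite{KMO}. Table~\ref{tab} compares these bounds with
Corollary~\ref{cor-lqf}.

\begin{table}[htb]
\caption{Competitive Ratio of LQF (Unit-Valued Model)}\label{tab}
\begin{center}\def\arraystretch{1.25}
\begin{tabular}{|l||c|c|}\hline
 & Lower Bound & Upper Bound\\\hline
Known & $2-1/B$ for $m\gg B$ \cite{AS} & $2-1/m$ \cite{KMO}\\\hline
Here, any tie-breaking & $2-1/B-18/L(m,B)$ & $2-1/(12L(m,B))$\\
Here, ties by a fixed order & $2-18/L(m,B)$ & $2-1/(12L(m,B))$\\\hline
\end{tabular}
\end{center}
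\end{table}

\section{Preliminaries}

Fix an online algorithm \Alg{} and an input. An \emph{interval} $J$ is a set of
consecutive events, and $|J|$ is the number of its send events. Let $A_i(J)$
and $\delta_i(J)$ be the numbers of $v_i$-packets that \Alg{} accepts and
transmits in $J$. Define $A_i^*(J)$ and $\delta_i^*(J)$ in the same way for
\Opt, and let $D_i(J)=A_i^*(J)-A_i(J)$. Queue lengths refer to \Alg{} unless
stated otherwise. We say that $Q_i$ \emph{overflows} when \Alg{} rejects a
$v_i$-packet. Let $x^+=\max\{x,0\}$.

\begin{lemma}\label{lem-basic}
Let $x$ be the length of $Q_i$ just before $J$.
\begin{itemize}
\item[(a)] If $Q_i$ does not overflow in $J$, then $D_i(J)\le0$.
\item[(b)] If $Q_i$ is full at the end of $J$, then
$D_i(J)\le x+\delta_i^*(J)-\delta_i(J)$.
\item[(c)] If $x=0$, then $A_i^*(J)\le\delta_i^*(J)+\min\{A_i(J),B_i\}$.
\end{itemize}
\end{lemma}
\Proof Part (a) is clear. We always have $A_i^*(J)\le\delta_i^*(J)+B_i$. This
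gives (b), since there $A_i(J)=\delta_i(J)+B_i-x$. It also gives (c) if
$A_i(J)\ge B_i$. If $x=0$ and $A_i(J)<B_i$, then $Q_i$ is never full in $J$,
and (c) follows from (a). \BQED

Let $U\subseteq[1,m]$. Suppose that each $Q_i$ with $i\in U$ has length at most
$h$ just before $J$, and that $n_U(J)$ of these queues overflow in $J$. For
each of them, apply (b) up to its last overflow in $J$ and (a) afterwards. This
yields
\begin{equation}\label{eq-int}
\sum_{i\in U}D_i(J)\le|J|+h\,n_U(J).
\end{equation}
A \emph{busy period} runs from an arrival at the empty switch to the next send
event that leaves the switch empty. Every arrival belongs to a busy period. So
it suffices to prove an upper bound for the packets accepted in a single busy
period.

\section{Lower Bounds for Queues of the Same Capacity}\label{sec-lower}

In this section, all capacities are $B$. To \emph{close} a queue means to let
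$B$ packets arrive at it, with no send event in between, and to send it no
packet afterwards. Until then the queue is \emph{open}. We force \Alg{} to serve
only closed queues, so that it accepts exactly $B$ packets in each queue that
we use. Meanwhile an offline algorithm \Adv{} serves the open queues.

\subsection{Monotone Algorithms}

\begin{lemma}\label{lem-seq}
Let $K,\Delta\ge1$ and $k\ge0$ be integers with $(K+1)\Delta\le B+1$. Suppose
that $\binom{k+K}{K}$ of the values lie within a factor $\beta$. Then there is
a sequence $\sigma$ on which every monotone algorithm satisfies
\[
\frac{\Opt(\sigma)}{\Alg(\sigma)}\ge
2-\beta\left(1-\frac{K\Delta}{B}+\frac1{k+1}\right).
\]
If $(K+1)\Delta\le B$, the same bound with $\beta=1$ holds for every LQF
algorithm in the unit-valued model.
\end{lemma}
\Proof To \emph{lift} an open queue means to spend $\Delta$ slots, in each of
which one packet arrives at that queue. For $a,b\ge0$, we define a procedure
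$\sigma(a,b)$ on a list of $\binom{a+b}{b}$ open queues in decreasing order of
value. The procedure $\sigma(a,0)$ closes its only queue. For $b\ge1$, split
the list into consecutive blocks $X_0,\ldots,X_a$ with
$|X_j|=\binom{j+b-1}{b-1}$. Then do the following for $j=0,\ldots,a$:
\begin{itemize}
\item[(i)] if $j\ge1$, lift each queue of $X_j$ once;
\item[(ii)] run $\sigma(j,b-1)$ on $X_j$.
\end{itemize}
Our sequence is $\sigma(k,K)$ on the $M=\binom{k+K}{K}$ given queues (see
Appendix~\ref{app} for an example).

Write the number of lifts in $\sigma(a,b)$ as $b\binom{a+b}{b}-\omega(a,b)$.
Since $|X_0|=1$, we have $\omega(a,0)=0$ and
$\omega(a,b)=1+\sum_{j=0}^a\omega(j,b-1)$. By induction on $b$,
\begin{equation}\label{eq-omega}
\omega(a,b)=\binom{a+b}{b-1}\qquad(b\ge1).
\end{equation}

We show that \Alg{} never serves an open queue. Consider a send event in step
(i) for the block $X_j$ of a call $\sigma(a,b)$. Each call with second
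parameter less than $b$ that has started has also finished, and its queues are
closed. So every open queue has been lifted at most $K-b+1$ times, and has
length at most $(K-b+1)\Delta$.

The part of the current call that precedes this step (i) is exactly
$\sigma(j-1,b)$. It closed $n=\binom{j-1+b}{b}$ queues, and by
(\ref{eq-omega}) it made $bn-|X_j|$ lifts. Hence fewer than $bn\Delta$ send
events of the call precede the current one. One of the $n$ closed queues has
therefore been served at most $b\Delta-1$ times since it was closed. Its length
is at least
\[
B-b\Delta+1\ge(K-b+1)\Delta .
\]
Queues are closed in decreasing order of value. So this queue is more valuable
than every open queue and at least as long, and a monotone algorithm cannot
serve an open queue. If $(K+1)\Delta\le B$, the inequality is strict, and no
LQF algorithm can serve one either.

Thus \Alg{} accepts exactly $B$ packets in each of the $M$ queues. Let
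$f_i\le K\Delta\le B$ be the number of packets that reach $Q_i$ in lifts. The
algorithm \Adv{} transmits each such packet in the slot of its arrival. So it
can accept all $B$ packets when $Q_i$ is closed, and it gains $(B+f_i)v_i$ from
$Q_i$. By (\ref{eq-omega}), $\omega(k,K)=MK/(k+1)$. With sums taken over the
$M$ queues,
\[
2-\frac{\Adv(\sigma)}{\Alg(\sigma)}
=\frac{\sum_iv_i(B-f_i)}{B\sum_iv_i}
\le\frac{\beta\sum_i(B-f_i)}{BM}
=\beta\left(1-\frac{K\Delta}B+\frac{K\Delta}{B(k+1)}\right),
\]
and the lemma follows. \BQED

\begin{thm}\label{thm-mono}
Let all capacities be $B$, and let $N$ of the values lie within a factor
$\beta$. Then every monotone algorithm has competitive ratio at least
$2-18\beta/L(N,B)$. Its ratio is also at least $2-\beta/(k+1)$ for every
$k\ge0$ with $\binom{k+B}{B}\le N$.
\end{thm}
\Proof The second bound is Lemma~\ref{lem-seq} with $\Delta=1$ and $K=B$. The
first is trivial for $N<16$, since $L(N,B)\le N$. Let $N\ge16$, and put
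\[
L=L(N,B),\quad\lambda=\tfrac12\log_2N\ge2,\quad
\Delta=\lceil B/\lambda\rceil,\quad K=\lfloor(B+1)/\Delta\rfloor-1 .
\]
Then $(K+1)\Delta\le B+1$ and $B-K\Delta\le2(\Delta-1)<2B/\lambda\le B$. Hence
$1\le K\le\min\{B,\lambda\}$. If $B\le\lambda$, then $K\Delta=B$. Otherwise
$L\le\lceil\lambda\rceil N^{1/\lceil\lambda\rceil}\le4\lceil\lambda\rceil
\le6\lambda$. In both cases, $1-K\Delta/B\le12/L$.

Let $k$ be the largest integer with $\binom{k+K}{K}\le N$. Then
\[
N<\binom{k+1+K}{K}\le
\min\left\{2^{k+1+K},\ \left(\frac{e(k+1+K)}{K}\right)^K\right\}.
\]
The first estimate gives $k+1>2\lambda-K\ge K$. The second then gives
$L\le KN^{1/K}<2e(k+1)$. Since $12+2e<18$, the theorem follows from
Lemma~\ref{lem-seq}. \BQED

\subsection{Algorithms That Break Ties by Value}

Under this weaker property, a closed queue protects an open queue only if their
lengths are equal. We therefore adapt the lengths of the open queues to the
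behavior of \Alg.

\begin{thm}\label{thm-ties}
Let all capacities be $B$, let $C=\binom{B+2}{3}$, and let $d\ge1$ be an
integer. If $N\ge d^B+Cd^{B-1}$ of the values lie within a factor $\beta$, then
every deterministic algorithm that breaks ties by value has competitive ratio
at least $2-\beta C/d$. For fixed $B$ and the largest such $d$, this is
$2-O(\beta N^{-1/B})$.
\end{thm}
\Proof Among the $N$ queues, call the $Cd^{B-1}$ most valuable ones
\emph{decoys}, and call the next $d^B$ ones \emph{targets}. We define a
procedure $\tau(b)$ on a list of $d^b$ open targets of equal length, in
decreasing order of value. The procedure $\tau(0)$ closes its only target. For
$b\ge1$, let $t_b=bd^{b-1}$ and $n_b=d^{b-1}b(b+1)/2$. First close $n_b$ unused
decoys. Then split the list into $d$ consecutive blocks of equal size, and
treat each block in turn as follows:
\begin{itemize}
\item[(i)] if the queues of the block have length at most $B-b$, choose
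$h>B-b$ such that at least $t_b$ closed queues have length exactly $h$, and
\emph{pad} each queue of the block to length $h$ by new arrivals;
\item[(ii)] let $d^{b-1}$ send events pass, in which \Adv{} serves each queue
of the block once;
\item[(iii)] run $\tau(b-1)$ on the block.
\end{itemize}
We run $\tau(B)$ on all targets. This uses
$\sum_{b=1}^Bd^{B-b}n_b=Cd^{B-1}$ decoys. By induction, each block of $\tau(b)$
takes exactly $t_b$ send events.

We first check that $h$ exists. Suppose that $j$ blocks of the current call are
finished. The call has closed at least $n_b+jd^{b-1}$ queues. When it was
closed, each of them held $b$ packets above level $B-b$. Only $jt_b$ send
events have passed in the call, so at least $bn_b=t_b(1+2+\cdots+b)$ of these
packets remain. Hence one of the lengths $B-b+1,\ldots,B$ is shared by at least
$t_b$ closed queues.

After a block is padded, all its queues are closed within $t_b$ send events.
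Just before each of these events, one of the $t_b$ closed queues still has
length $h$. By induction on the events, every nonempty open target has the
length of its latest padding, and is tied with a closed queue. All closed
queues are more valuable than all open targets. So \Alg{} never serves an open
target, and it accepts $B$ packets in each decoy and each target.

The algorithm \Adv{} accepts all padding packets. When it serves a target in
step (ii) of $\tau(b)$, the target has received more than $B-b$ packets, and
\Adv{} has served it $B-b$ times before. So this schedule is feasible, and
\Adv{} has emptied each target by the time it is closed. Thus \Adv{} accepts
$2B$ packets in each target and $B$ in each decoy. The decoys carry at most a
fraction $\beta C/d$ of the benefit of \Alg, which proves the theorem. \BQED

\section{Competitive Ratio of the Algorithm Cap}\label{sec-cap}

Again let all capacities be $B$. For $H\in[1,B]$, the algorithm $\Cp_H$ serves
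a nonempty queue that maximizes $\min\{q_i,H\}$, and among these it chooses the
most valuable one. It is monotone and memoryless. Note that $\Cp_1$ is \Gr{}
and that $\Cp_B$ is an LQF algorithm.

Fix a busy period of $\Cp_H$, and omit it from the notation $A_i$, $A_i^*$,
$D_i$. Let $T=\sum_iA_i$ be the number of its send events. For $u\in[1,m]$, let
\[
G_u=\sum_{i=u}^m(2A_i-A_i^*),\qquad G=G_1=T-\sum_{i=1}^mD_i .
\]

\begin{lemma}\label{lem-G}
$G\ge HT/(12B\,L(m,H))$. This holds however ties among the maximizers of
$\min\{q_i,H\}$ are broken, and also in the unit-valued model.
\end{lemma}

\begin{lemma}\label{lem-Gu}
For each $u\in[1,m]$, $G_u\ge-G\,(H-1)/(B-H+1)$.
\end{lemma}
These lemmas are proved in Subsections~\ref{pf-G} and~\ref{pf-Gu}.

\begin{thm}\label{thm-cap}
Let all capacities be $B$, and let $H=\lceil B/(2\alpha-1)\rceil$. Then
$\Cp_H$ has competitive ratio at most $2-1/(48\alpha^2L(m,H))$.
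\end{thm}
\Proof The choice of $H$ gives $(\alpha-1)(H-1)/(B-H+1)\le1/2$. By summation by
parts and Lemma~\ref{lem-Gu},
\[
\sum_{i=1}^mv_i(2A_i-A_i^*)=v_1G+\sum_{u=2}^m(v_u-v_{u-1})G_u
\ge v_1G-(v_m-v_1)\frac{H-1}{B-H+1}\,G\ge\frac{v_1G}2 .
\]
Now apply Lemma~\ref{lem-G}, together with $H/B\ge1/(2\alpha)$ and
$v_1T\ge\sum_iv_iA_i/\alpha$. \BQED

\begin{cor}\label{cor-tight}
Let all capacities be $B$. If $\alpha\le1+1/(2B)$, then the best ratio of a
monotone algorithm is $2-\Theta(1/L(m,B))$. If $\alpha\le\alpha_0$ and
$B\ge\ln m$, then it is $2-\Theta(1/\log m)$, with constants that depend only
on $\alpha_0$.
\end{cor}
\Proof Apply Theorem~\ref{thm-mono} with $N=m$ and $\beta=\alpha$, and
Theorem~\ref{thm-cap}. In the first case $H=B$. In the second case
$K=\lceil(\ln m)/(2\alpha_0)\rceil$ is at most $H$, so
$L(m,H)\le Ke^{2\alpha_0}$. \BQED

\begin{cor}\label{cor-lqf}
In the unit-valued model, the ratio of every LQF algorithm lies between
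$2-1/B-18/L(m,B)$ and $2-1/(12L(m,B))$. In particular, it is
$2-\Theta(1/\log m)$ for $B\ge\ln m$. The term $1/B$ can be dropped if ties are
broken by a fixed order of the queues.
\end{cor}
\Proof The upper bound is Lemma~\ref{lem-G} with $H=B$. For a fixed order, the
proof of Theorem~\ref{thm-mono} applies with $\beta=1$. For other tie-breaking
rules, we may assume $B\ge2$. Choose $K,\Delta,k$ as in that proof, with $B-1$
in place of $B$. Then $(K+1)\Delta\le B$, and
$1-K\Delta/B\le1/B+1-K\Delta/(B-1)$. Since $L(m,B-1)\ge L(m,B)$, the last part
of Lemma~\ref{lem-seq} gives the bound. \BQED

\section{Optimality of Greedy Among Memoryless Algorithms}\label{sec-mem}

In this section, the capacities are arbitrary. For a nonempty set
$S=\{i_1<\cdots<i_s\}\subseteq[1,m]$, let
\[
w(S)=\sum_{t=1}^sB_{i_t}v_{i_t},\qquad
g(S)=\sum_{t=2}^sB_{i_t}v_{i_{t-1}},
\]
and let $\rho=1+\max_Sg(S)/w(S)$. Note that $\rho\le1+r$. The first lemma is
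auxiliary. For equal capacities, it is the upper bound of \cite{KKM}.

\begin{lemma}\label{lem-greedy}
\Gr{} is $\rho$-competitive.
\end{lemma}

\begin{lemma}\label{lem-replay}
Let \Alg{} be memoryless and $\gamma$-competitive, and let
$\emptyset\ne S\subseteq[1,m]$. Let $a_1,a_2,\ldots$ be the values that \Alg{}
transmits if the queues indexed by $S$ are filled and nothing else arrives. Let
$\mu_t=\min\{a_1,\ldots,a_t\}$. Let $\varphi_t$ be the largest $v_i<\mu_t$ with
$i\in S$, or $0$ if there is none. Then
\[
\sum_t\left\{(1-\gamma)a_t+\varphi_t+(a_t-\gamma\mu_t)^+\right\}\le0 .
\]
\end{lemma}

\begin{lemma}\label{lem-thr}
Let $m=2$, $(v_1,v_2)=(r,1)$ with $r>\sqrt2-1$, and $(B_1,B_2)=(1,2x)$ for an
integer $x\ge1$. Let \Thr{} serve $Q_1$ if $q_1=1$ and $q_2\le x$, and serve
$Q_2$ otherwise. Then the ratio of \Thr{} is at most
$1+\max\{r/2,\,1/(2+r)\}$.
\end{lemma}
These lemmas are proved in Subsections~\ref{pf-greedy}--\ref{pf-thr}. For \Gr,
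we have $\sum_t\varphi_t=g(S)$ in Lemma~\ref{lem-replay}. So its ratio is
exactly $\rho$.

\begin{thm}\label{thm-memless}
If $r\le\sqrt2-1$, then for all capacities, no memoryless algorithm has a
smaller competitive ratio than \Gr. For every $r\in(\sqrt2-1,1)$, there is a
switch with two queues and $v_1/v_2=r$ on which some memoryless algorithm has a
smaller ratio than \Gr.
\end{thm}
\Proof Let $r\le\sqrt2-1$, which means that $1+r\le1/r-1$. Suppose that a
memoryless algorithm is $\gamma$-competitive with $\gamma<\rho$. Then
$\gamma\le1/r-1$. Apply Lemma~\ref{lem-replay} to a set $S$ that attains
$\rho$. Let $a_t^-$ be the largest $v_i<a_t$ with $i\in S$, or $0$ if there is
none. If $\mu_t=a_t$, then $\varphi_t=a_t^-$. Otherwise
$\mu_t\le a_t^-\le ra_t$, and hence
\[
a_t-\gamma\mu_t\ge(1/r-\gamma)\,a_t^-\ge a_t^- .
\]
Since $\sum_ta_t=w(S)$ and $\sum_ta_t^-=g(S)$, we obtain
$(1-\gamma)w(S)+g(S)\le0$. This says that $\gamma\ge\rho$, a contradiction.

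Now let $r>\sqrt2-1$, so that $1/(2+r)<r$. The bound in Lemma~\ref{lem-thr} is
then less than $1+r$, and it does not depend on $x$. On the same switch,
$\rho=1+2xr/(2x+r)$, which tends to $1+r$ as $x\to\infty$. \BQED

\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem-G}}\label{pf-G}

Let $F$ be the set of indices of the queues that overflow in the busy period,
and let $n=|F|$. By Lemma~\ref{lem-basic}(c),
$\sum_iA_i^*\le T+\sum_i\min\{A_i,B\}$. Equivalently,
\begin{equation}\label{eq-excess}
\sum_i(A_i-B)^+\le G .
\end{equation}

Let $h\in[0,H-1]$. An \emph{$h$-period} runs from an arrival that raises the
maximum queue length above $h$ to the next send event that brings it back to
$h$. The only $0$-period is the busy period itself. For $h<j<H$, each
$j$-period lies in an $h$-period. Every overflow lies in an $h$-period. The
\emph{height} of a send event is the length of the served queue just before the
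event. Since $h<H$, a send event lies in an $h$-period if and only if its
height exceeds $h$.

For $i\in F$, let $p_i(h)$ be the number of $h$-periods in which $Q_i$
overflows. Then $A_i\ge B+(p_i(h)-1)(B-h)$, and (\ref{eq-excess}) gives
\begin{equation}\label{eq-rep}
\sum_{i\in F}(p_i(h)-1)\le\frac G{B-h}.
\end{equation}
Let $E_h$ be the number of $h$-periods that contain an overflow, and let $T_h$
be the number of send events of height at most $h$. A queue that overflows is
later served at every height, so $T_h\ge hn$.

\begin{claim}\label{cl-1}
For each $h\in[0,H-1]$, $(T_h-hn)+(B-h)E_h\le GB/(B-h)$.
\end{claim}
\Proof In each $h$-period with an overflow, take the prefix that ends at its
last overflow. Some queue is full at that moment, so at least $B-h$ send events
of the period follow. The prefixes thus contain at most $T-T_h-(B-h)E_h$ send
events, and they contain all overflows. By Lemma~\ref{lem-basic}(a),
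(\ref{eq-int}), and (\ref{eq-rep}),
\[
T-G=\sum_iD_i\le T-T_h-(B-h)E_h+hn+\frac{hG}{B-h}.
\]
Rearranging gives the claim. \BQED

For each $i\in F$, \emph{mark} the first overflow of $Q_i$. Let $h<j<H$. In
each $h$-period that has a mark, select a $j$-period with the largest number of
marks. Let $W(h,j)$ be the total number of marks in the selected $j$-periods.

\begin{claim}\label{cl-2}
For $0\le h<j<H$, $(j-h)W(h,j)\le GB/(B-j)$.
\end{claim}
\Proof We form a family ${\cal J}$ of disjoint intervals, each with a
\emph{base}. From each $h$-period with a mark, take the prefix that ends with
the selected $j$-period, and give it base $h$. Add all $j$-periods outside
these prefixes, with base $j$. Just before a member of ${\cal J}$, no queue is
longer than its base.

Each $j$-period lies in exactly one member. So ${\cal J}$ covers all overflows,
and $Q_i$ overflows in at most $p_i(j)$ members. Let $b_i$ be the base of the
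member that contains the mark of $Q_i$. Let $R$ be the number of send events
outside ${\cal J}$. By Lemma~\ref{lem-basic}(a), (\ref{eq-int}), and
(\ref{eq-rep}),
\begin{equation}\label{eq-R}
T-G\le T-R+\sum_{i\in F}b_i+\frac{jG}{B-j}.
\end{equation}

We now bound $R$ from below. Each $Q_i$ with $i\in F$ is served at the heights
$1,\ldots,h$. These events lie in no $h$-period, so they are outside
${\cal J}$. Suppose further that $b_i=j$, or that the mark of $Q_i$ lies in a
selected $j$-period. Let $I$ and $I'$ be the $h$-period and the $j$-period that
contain the mark. In both cases, the prefix taken from $I$ ends no later than
$I'$. Between the mark and the end of $I$, the queue $Q_i$ is served at each of
the heights $j,\ldots,h+1$. These events lie in no $j$-period. Hence they come
after $I'$, and they are outside ${\cal J}$ as well.

It follows that $R\ge\sum_{i\in F}b_i+(j-h)W(h,j)$. Together with
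(\ref{eq-R}), this proves the claim. \BQED

If $n=0$, then $G\ge T$ and the lemma holds. So let $n\ge1$, and write
$L=L(m,H)\ge2$.

\begin{claim}\label{cl-3}
$Hn\le8LG$.
\end{claim}
\Proof Let $K\in[1,H]$ satisfy $L=Km^{1/K}$, and let
$\Delta=\lfloor H/K\rfloor\ge H/(2K)$. For $k\in[0,K-1]$, let $\Pi_k$ be the
partition of the $n$ marks by $k\Delta$-periods. Let $\Pi_K$ be the partition
into singletons. The partition $\Pi_0$ has one part, and $\Pi_k$ refines
$\Pi_{k-1}$. For $k\in[1,K]$, choose a largest part of $\Pi_k$ within each part
of $\Pi_{k-1}$, and let $W_k$ be the total size of the chosen parts.

For a mark $z$, let $s_k(z)$ be the size of its part in $\Pi_k$. Then
$\prod_{k=1}^Ks_k(z)/s_{k-1}(z)=1/n$. The arithmetic mean of the $k$th factor
over all $z$ is at most $W_k/n$. Taking the geometric mean over all $z$, we get
\[
W_1W_2\cdots W_K\ge n^{K-1}.
\]
On the other hand, $B-k\Delta\ge(K-k)B/K$. So Claim~\ref{cl-2} gives
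$W_k\le GK/((K-k)\Delta)$ for $k<K$. Since $B/K\ge\Delta$, Claim~\ref{cl-1}
gives $W_K\le E_{(K-1)\Delta}\le GK/\Delta$. Therefore
\[
n^{K-1}\le\left(\frac G\Delta\right)^K\frac{K^K}{(K-1)!}
\le\left(\frac G\Delta\right)^KKe^K\le\left(\frac{4G}\Delta\right)^K ,
\]
where we used $K^{1/K}\le e^{1/e}<4/e$. As $n\le m$, we conclude that
$n\le4Gm^{1/K}/\Delta\le8LG/H$. \BQED

It remains to bound $T$. If $H=1$, then $L=m$, and Claim~\ref{cl-1} with $h=0$
gives $G\ge B$. By (\ref{eq-excess}), $T\le G+mB\le12LG$.

If $H\ge2$, let $h=\lfloor H/2\rfloor$, so that $H/3\le h\le B/2$. Consider the
send events that serve a given $Q_i$. Either all of them have height at most
$h$, or at least $h$ of them do. Hence $\sum_i\min\{A_i,B\}\le(B/h)T_h$.
Claim~\ref{cl-1} gives $T_h\le hn+2G$. By (\ref{eq-excess}) and
Claim~\ref{cl-3},
\[
T\le G+Bn+\frac{2BG}{h}\le\frac BH(8L+7)G\le\frac{12BLG}{H}.
\]
The argument used neither the values nor the tie-breaking rule. \BQED

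\subsection{Proof of Lemma \ref{lem-Gu}}\label{pf-Gu}

Let $U=[u,m]$ and $h=H-1$. Define $h$-periods as above, but with the maximum
length taken only over $Q_u,\ldots,Q_m$. Let $T'$ be the number of send events
in these periods. Since ties are broken by value, each of these events serves
one of $Q_u,\ldots,Q_m$ at a height greater than $h$. Hence
$\sum_{i\in U}A_i\ge T'+h|F\cap U|$.

The periods contain all overflows of $Q_u,\ldots,Q_m$. The proof of
(\ref{eq-rep}) applies to them, with $F\cap U$ in place of $F$. So
(\ref{eq-int}) gives $\sum_{i\in U}D_i\le T'+h|F\cap U|+hG/(B-h)$. The lemma
follows, since $G_u=\sum_{i\in U}(A_i-D_i)$. \BQED

\subsection{Proof of Lemma \ref{lem-greedy}}\label{pf-greedy}

Let $c=\rho-1$, so that $\pi(S)=g(S)-cw(S)\le0$ for every nonempty $S$. For
$u\in[1,m]$ and real $p\ge0$, let
\[
\Phi_u(p)=\max\Bigl\{0,\ \max_{\emptyset\ne S\subseteq[u,m]}
\{\pi(S)+pB_{\min S}\}\Bigr\},
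\]
and let $\Phi_{m+1}=0$. Then $\Phi_u$ is nondecreasing, $\Phi_u(0)=0$, and
$\Phi_u\ge\Phi_{u+1}$. The number $\psi_u=\Phi_{u+1}(v_u)-cv_uB_u$ is the
maximum of $\pi(S)$ over the sets with $\min S=u$. Hence
\begin{equation}\label{eq-psi}
\psi_u\le0,\qquad\psi_u+pB_u\le\Phi_u(p).
\end{equation}
For an interval $J$, let
\[
y_u(J)=\sum_{i\ge u}v_i\{D_i(J)-cA_i(J)\},\qquad
z_u(J)=\sum_{i\ge u}\{\delta_i(J)-\delta_i^*(J)\}.
\]
We prove by downward induction on $u$ that
\begin{equation}\label{eq-ind}
y_u(J)+pz_u(J)\le\Phi_u(p)
\end{equation}
whenever $0\le p\le v_u$ and $Q_u,\ldots,Q_m$ are empty at both ends of $J$.
The lemma is the case $u=1$, $p=0$, $J=\sigma$. For $u=m+1$, both sides are
zero for all $p$.

Let $u\le m$, and write $y=y_{u+1}$ and $z=z_{u+1}$. Let $\Lambda$ be the left
side of (\ref{eq-ind}). Since $\delta_u(J)=A_u(J)$, Lemma~\ref{lem-basic}(c)
gives
\[
\Lambda\le y(J)+pz(J)+(v_u-p)D_u(J)-cv_uA_u(J)+p\min\{A_u(J),B_u\}.
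\]
If $Q_u$ does not overflow in $J$, then $D_u(J)\le0$, and
\[
\Lambda\le\Phi_{u+1}(p)+(p-cv_u)^+B_u
\le\max\{\Phi_{u+1}(p),\,\psi_u+pB_u\}\le\Phi_u(p).
\]

Otherwise, as in \cite{ABS}, consider the busy periods of the group
$Q_u,\ldots,Q_m$ within $J$. Suppose that $Q_u$ overflows in $k\ge1$ of them,
so that $A_u(J)\ge kB_u$. Cut each of these $k$ periods at the first moment
after its last overflow of $Q_u$ at which $Q_{u+1},\ldots,Q_m$ are all empty.
Let $J_1,\ldots,J_k$ be the resulting prefixes.

The queue $Q_u$ is empty before $J_t$ and full at its end. Also, \Gr{} serves
one of $Q_u,\ldots,Q_m$ at every send event of $J_t$. By
Lemma~\ref{lem-basic}(b),
$D_u(J_t)\le\delta_u^*(J_t)-\delta_u(J_t)\le z(J_t)$. With $Z=\sum_tz(J_t)$, we
obtain $D_u(J)\le Z$ and
\[
\Lambda\le y(J)+pz(J)+(v_u-p)Z-kcv_uB_u+pB_u .
\]
If $z(J)\ge Z$, then the induction hypothesis gives
\[
\Lambda\le y(J)+v_uz(J)-cv_uB_u+pB_u\le\psi_u+pB_u .
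\]
If $z(J)<Z$, apply the induction hypothesis with $p=0$ to each of the intervals
that remain when $J_1,\ldots,J_k$ are removed from $J$. This gives
$y(J)\le\sum_ty(J_t)$. Applying it also to each $J_t$, we get
\[
\Lambda\le\sum_{t=1}^k\{y(J_t)+v_uz(J_t)-cv_uB_u\}+pB_u\le k\psi_u+pB_u .
\]
In both cases, (\ref{eq-psi}) yields (\ref{eq-ind}). \BQED

\subsection{Proof of Lemma \ref{lem-replay}}\label{pf-replay}

Let $T=\sum_{i\in S}B_i$. Let $x_t$ be the vector of queue lengths just before
$a_t$ is transmitted, and let $x_{T+1}=0$. Call $t$ \emph{late} if
$a_t>\gamma\mu_t$. Since $\gamma\ge1$, for each late $t$ we can choose $s(t)<t$
with $a_{s(t)}=\mu_t$. Our sequence leads \Alg{} through the states $x_t$ in
reverse order, and then lets it run forward.

\textsf{Ascent:} Do the following for $s=T,\ldots,1$. First a packet of value
$a_s$ arrives, which we call packet $s$. Both \Alg{} and the offline algorithm
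\Adv{} accept it, and \Alg{} moves from $x_{s+1}$ to $x_s$. Then, for each late
$t$ with $s(t)=s$, there is one send event followed by one arrival of value
$a_s$. Being memoryless, \Alg{} transmits a packet of value $a_s=\mu_t$, accepts
the new packet, and returns to $x_s$. Meanwhile \Adv{} transmits packet $t$ and
rejects the new packet.

\textsf{Refill:} Now \Alg{} is in state $x_1$, so its queues indexed by $S$ are
full. For each late $t$, a packet of value $a_t$ arrives. The algorithm \Alg{}
rejects these packets. The algorithm \Adv{} accepts them, which fills its
queues indexed by $S$.

\textsf{Descent:} This part follows the sequences in \cite{ABS,IY2}. For
$t=1,\ldots,T$, there is a send event at which \Alg{} transmits a packet of
value $a_t$. If $\varphi_t>0$, then \Adv{} transmits a packet of value
$\varphi_t$, and another packet of that value arrives. The algorithm \Adv{}
accepts it. The algorithm \Alg{} has not served that queue during the descent,
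so it rejects the packet. Finally \Adv{} empties its queues.

On this sequence $\sigma$,
\[
\Alg(\sigma)=\sum_ta_t+\sum_{t\ \mathrm{late}}\mu_t,\qquad
\Adv(\sigma)=\sum_ta_t+\sum_{t\ \mathrm{late}}a_t+\sum_t\varphi_t .
\]
The lemma is the inequality $\Adv(\sigma)\le\gamma\Alg(\sigma)$. \BQED

\subsection{Proof of Lemma \ref{lem-thr}}\label{pf-thr}

Since $B_1=1$, we may assume that at most one $v_1$-packet arrives in each
slot. Then $Q_1$ overflows only if the preceding send event served $Q_2$ with
$q_2>x$. So $q_1+q_2\ge x+1$ at every overflow of either queue.

Fix a busy period. Suppose that $t$ of its send events precede its last
overflow. Up to that overflow, \Thr{} accepts at least $t+x+1$ packets of the
period, and \Opt{} accepts at most $t+2x+1$. Hence $D_1+D_2\le x$, which also
holds if there is no overflow. We have to compare
\[
Y=rD_1+D_2=r(D_1+D_2)+(1-r)D_2
\]
with the benefit $rA_1+A_2$ of \Thr.

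Suppose that $Q_2$ does not overflow. Then $D_2\le0$. Moreover, $D_1$ is at
most the number of send events with $q_2>x$, which is at most $(A_2-x)^+$. Thus
$Y\le r\min\{x,(A_2-x)^+\}\le rA_2/2$.

Otherwise, let $Q_2$ overflow in $p\ge1$ of the maximal intervals during which
$q_2>x$. Then $A_2\ge(p+1)x$. In these intervals \Thr{} serves only $Q_2$, so
Lemma~\ref{lem-basic}(a) and (b) give $D_2\le px$. Applied to the prefix $J$ of
the busy period that ends at the last overflow of $Q_2$, they also give
$D_2\le\delta_2^*(J)-\delta_2(J)\le\delta_1(J)\le A_1$. With $d=D_2^+\le px$,
we obtain
\[
\frac Y{rA_1+A_2}\le\frac{rx+(1-r)d}{(p+1)x+rd}
\le\max\left\{\frac r{p+1},\ \frac{r+(1-r)p}{1+(1+r)p}\right\}
\le\max\left\{\frac r2,\ \frac1{2+r}\right\}.
\]
The second inequality holds because the fraction is monotone in $d$. The third
holds because $1-r<r(1+r)$, so that both terms decrease in $p$. \BQED

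\section{Concluding Remarks}

We have shown two limits on improving the guarantee of \cite{IY1}. When the
capacities are equal and many values lie within a constant factor, every
monotone algorithm has a ratio close to 2. When $r\le\sqrt2-1$, no memoryless
algorithm improves on \Gr{} at all. Our lower bounds concern only the
restricted classes, and the constants in Theorems~\ref{thm-mono}
and~\ref{thm-cap} are far apart. The following problems remain.
\begin{itemize}
\item[(1)] Determine the order of the distance from 2 for monotone algorithms
in the cases not covered by Corollary~\ref{cor-tight}, for example for
$\alpha=2$ and fixed $B\ge2$.
\item[(2)] Determine the best ratio of a memoryless algorithm for
$r>\sqrt2-1$. In particular, decide whether it can stay bounded away from 2 for
nearly equal values, large $B$, and $m\to\infty$.
\end{itemize}

\appendix
\section{An Example}\label{app}

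Let $m=3$, $B=K=2$, and $\Delta=k=1$. The sequence $\sigma(1,2)$ of
Lemma~\ref{lem-seq} has the blocks $X_0=\{Q_3\}$ and $X_1=\{Q_2,Q_1\}$. The
table shows $(q_1,q_2,q_3)$ after the arrivals of each operation. For a lift,
it also shows the lengths after the send event. Every move of a monotone
algorithm \Alg{} is forced.
\begin{center}\def\arraystretch{1.2}
\begin{tabular}{|l|c|c|}\hline
Operation & \Alg & \Adv\\\hline
close $Q_3$ & $(0,0,2)$ & $(0,0,2)$\\
lift $Q_2$ & $(0,1,2)\to(0,1,1)$ & $(0,1,2)\to(0,0,2)$\\
lift $Q_1$ & $(1,1,1)\to(1,1,0)$ & $(1,0,2)\to(0,0,2)$\\
close $Q_2$ & $(1,2,0)$ & $(0,2,2)$\\
lift $Q_1$ & $(2,2,0)\to(2,1,0)$ & $(1,2,2)\to(0,2,2)$\\
close $Q_1$ & $(2,1,0)$ & $(2,2,2)$\\\hline
\end{tabular}
\end{center}
The benefits are $2v_1+2v_2+2v_3$ for \Alg{} and $4v_1+3v_2+2v_3$ for \Adv. As
$\alpha\to1$, their ratio tends to $3/2=2-1/(k+1)$.

\end{document}
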